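# Beating the optimum Savitzky-Golay filter without knowing its window length or order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best window length $N$ and order $n$ of a Savitzky-Golay (SG) filter depend on the unknown signal. We show that one can nevertheless do better than the filter that uses them. For $L$ samples in white Gaussian noise of known power $\sigma^2$, we construct a single estimator with the following properties for every signal. Its mean square error (MSE) never exceeds that of the best SG filter by more than $C\sigma^2/L$, and is strictly smaller than that of every SG filter with $n+3\le N\le cL$. Here $c$ and $C$ are absolute constants. For $n\le0.9N$, its guaranteed gain is within $C\sigma^2/L$ of the most that any estimator can guarantee against that one filter. The proof rests on a general theorem: the cost of tuning any family of commuting smoothers is bounded by local covering numbers that do not involve the signal. This removes the ordering assumption from the constant-regret theorem of Bellec and Yang.

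## I. Introduction

The SG filter [1] fits a polynomial of order $n$ to $N$ consecutive samples and returns its central value. Using the Chebyshev polynomial description of Persson and Strang [2], Sadeghi and Behnia [3] derived an approximately optimal $N$ for smooth signals. Their formula contains a derivative of the unknown signal, which they estimate by an iteration evaluated in simulations. Other methods minimize Stein's unbiased risk estimate [4-6]. The common target is the MSE of the filter tuned with knowledge of the signal. We ask whether this target can be reached for every signal, and by how much it can be passed.

Let $R^*$ be the total risk ($L$ times the MSE) of the best member of a family of linear smoothers. The sharpest general results concern *ordered* families, whose responses lie in $[0,1]$ and never cross. For these, Kneip [7] bounded the excess over $R^*$ by $C\sigma\sqrt{R^*}+C\sigma^2$. This was improved to $C\sigma^2\log(2+R^*/\sigma^2)$ in [8], and to $C\sigma^2$ by Bellec and Yang [9]. SG filters are not ordered, because their side lobes oscillate. The results that cover them [10-12] pay the logarithm of the number of filters, which gives $C\sigma^2\log L$.

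Negative side lobes also offer an opportunity. Cohen [13] showed that a linear estimator with negative eigenvalues can be improved, and here it suffices to replace them by zero. For a fixed order, combining this with [12] beats windows shorter than a multiple of $L/\log L$. We remove the logarithm, treat all orders at once, and determine the gain up to an additive absolute constant.

The main obstacle is that the chaining argument of [9] uses a distance that depends on the signal. A strong signal can separate filters that are otherwise almost identical. Theorem 1 avoids this by combining filters outside the given family. Its proof uses Stein's identity for exponential weights as in [10], a randomized telescoping sum of the kind used in [15], and an enlargement by midpoints in the spirit of [14].

Section II gives the model, and section III describes the SG frequency response uniformly in $n$ and $N$. Section IV proves the general theorem. Section V applies it to SG filters, and section VI concludes.

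## II. Signal model

We observe

$$x(l)=f(l)+w(l),\qquad l=1,\dots,L,$$

where $f\in\mathbb R^L$ is arbitrary and the $w(l)$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma$ known. The risk of an estimator is $R(\hat f,f)=\mathbb E\|\hat f-f\|^2$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ denotes equality up to such factors.

**A review of SG filter**

Let $N=2M+1\le L$. An odd order gives the same filter as the even order below it, and $N=n+1$ gives the identity. So we take $n$ even and $N\ge n+3$. The output is $\sum_{|i|\le M}W(i)x(l-i)$. With $\theta$ equal to half the angular frequency, put

$$H(\theta)=\sum_{|i|\le M}W(i)\cos2i\theta,\qquad B=1-H,\qquad 0\le\theta\le\pi/2 .$$

The record is extended periodically or by half-sample reflection. Other end rules are treated in section V. All filters are then diagonal in the real Fourier basis or the cosine basis, with eigenvalues $H(\vartheta_k)$, $k=1,\dots,L$. The $\vartheta_k$ fill a grid of spacing $\pi/L$ or $\pi/2L$, and each point occurs at most twice.

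Let $z_k$ and $\xi_k$ be the coefficients of $x$ and $f$ in this basis. The risk of the filter is

$$R_{n,N}(f)=\sum_k\left[B(\vartheta_k)^2\xi_k^2+\sigma^2H(\vartheta_k)^2\right].\tag{1}$$

The energy of its negative side lobes is

$$G_{n,N}=\sum_k\min\{H(\vartheta_k),0\}^2 .$$

## III. Frequency response from Chebyshev orthogonal polynomials

We use three formulas from [2,3]. First, $W(i)$ is a constant multiple of $q_{n+1}(i)/i$, where

$$q_j(i)=j!\,\Delta^j\left[\binom{i+M}{j}\binom{i-M-1}{j}\right].$$

Second, with $\gamma_j=(2j+1)4^{-j}\binom j{j/2}^2\le C$, the values and norms of the $q_j$ give

$$W(0)=\sum_{j\le n}\frac{q_j(0)^2}{\|q_j\|^2}=\sum_{j=0,2,\dots,n}\frac{\gamma_j}{N}\prod_{i=1}^{j/2}\frac{N^2-(2i-1)^2}{N^2-(2i)^2}.\tag{2}$$

Third, put $\nu=(N-n-1)/2$. Up to a nonzero factor depending only on $n$,

$$\sum_iW(i)\,i^{n+2}\ \propto\ \nu(\nu+1)\cdots(\nu+n+1).\tag{3}$$

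When the order is fixed, subscripts on $W$ and $B$ indicate the window length.

**Property 1**: For $N\le\tilde N$, we have $\sum_i(W_N(i)-W_{\tilde N}(i))^2=W_N(0)-W_{\tilde N}(0)$.

Indeed, $W_{\tilde N}$ is a polynomial of degree $n$ on the shorter window, so $\sum_i W_N(i)W_{\tilde N}(i)=W_{\tilde N}(0)$. This extends Lemma 2 of [3].

**Property 2**: The function $u=B'\sin\theta$ satisfies

$$u''+Qu=0,\qquad Q=N^2-\frac{\lambda^2}{\sin^2\theta},\qquad\lambda^2=(n+1)(n+2).\tag{4}$$

Its zeros in $(0,\pi/2]$ are $\theta_1<\dots<\theta_\nu=\pi/2$.

To see this, take the Fourier transform of the formula for $q_{n+1}$. The Gegenbauer generating function gives

$$B'\propto\sin^{n+1}\theta\;C^{(n+2)}_{2\nu-1}(\cos\theta)\propto\sin^{n+1}\theta\cos\theta\;{}_2F_1\!\left(1-\nu,\nu+n+2;n+\tfrac52;\sin^2\theta\right).\tag{5}$$

Both claims are then standard [18, §4.7]. Explicit responses of this type go back to Greville [16]; see also [17].

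**Property 3**: With $\theta_0=0$, $H$ changes sign exactly once in each interval $(\theta_{j-1},\theta_j)$.

The central differences of $W$ at zero of orders $n+2,n+4,\dots,2M$ vanish. Equivalently,

$$\int_0^{\pi/2}H(\theta)\sin^{2j}\theta\,d\theta=0,\qquad n/2<j\le M.\tag{6}$$

These $\nu$ relations force $\nu$ sign changes, and $H$ is monotone on each of the $\nu$ intervals.

**Property 4**: $\displaystyle B_{N+2}-B_N=\frac{\tan\theta}{N+1}\,(B_N'+B_{N+2}')$.

By (3) and (5), the coefficient of $\sin^m\theta$ in $B_N$, for $m=n+2+2i$, depends on $N$ only through the factor $e_N=\prod_{j=-i}^{n+1+i}(\nu+j)$. The identity is the relation $(N+1-m)e_{N+2}=(N+1+m)e_N$.

Define the cutoff $\theta_c$, the transition width $h$ and a rescaled frequency $s$ by

$$\sin\theta_c=\frac\lambda N,\qquad h^3=\frac{\tan\theta_c}{2N^2},\qquad\theta=\theta_c+hs .$$

Note that $h\ge c(n+1)^{1/3}/N\ge c/L$. For $\theta>\theta_c$, the side-lobe amplitude will be described by

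$$a(\theta)=(h^2Q)^{-3/4}\,\frac{\sin\theta_c}{\sin\theta}.$$

**Lemma 1**: Uniformly in $n$ and $N$:

(a) $B$ is increasing and convex on $[0,\theta_c]$, $B\ge c$ on $[\theta_c,\pi/2]$, and $|B'|\le C/h$.

(b) $H(\theta_1)\le-c$.

(c) $u'^2+Qu^2\asymp(aQ\sin\theta)^2$ for $s\ge1$.

(d) $|H-\mathbf 1_{s<0}|\le C(1+|s|)^{-3/4}$.

(e) Every sequence of filters has a subsequence along which $H$ and $h^2Q$, as functions of $s$, converge locally with all derivatives to nonconstant analytic functions.

**Proof**

From $N\ge n+3$ we get $\cos^2\theta_c\ge(3n+7)/(n+3)^2$ and $N\cos^2\theta_c\ge3/2$. These give $h\le\frac23\min(\sin\theta_c,\cos\theta_c)$. The function $p(s)=h^2Q$ is increasing and concave, with

$$p(0)=0,\qquad p'(s)=\frac{\cos\theta}{\cos\theta_c}\left(\frac{\sin\theta_c}{\sin\theta}\right)^3 .$$

Thus $p'\asymp1$ on $[-1,1]$. Along a subsequence $h$, $h\tan\theta_c$ and $h\cot\theta_c$ converge, and then $p$ converges to a strictly increasing analytic function.

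By Property 3 and (4), $u,u',u''$ are positive on $(0,\theta_c)$. The ratio $Y=hu'/u$ satisfies $dY/ds=-p-Y^2\le C-Y^2$ on $[-1,0]$, so $0<Y(0)\le C$. Hence $u/u(\theta_c)$ also converges along a subsequence, to a nonzero solution of the limiting equation. Since $p\ge c$ for $s\ge1$, Sturm's theorem shows that $\theta_1-\theta_c$ and all gaps $\theta_{j+1}-\theta_j$, $j\ge1$, are at most $Ch$.

Put $m=hB'(\theta_c)$. We show that $m\asymp1$. Convexity on $[0,\theta_c]$ follows from $(B''\sin^2\theta)'=(1-Q)B'\sin^2\theta$. On this interval $|Q|\sin\theta$ decreases and is at least $|s|h^{-2}\sin\theta_c$. Therefore

$$B(\theta)=\int_0^\theta\frac{u''(t)\,dt}{|Q(t)|\sin t}\le\frac{u'(\theta)}{|Q(\theta)|\sin\theta}\le\frac{Cm}{|s|},\qquad s<0.\tag{7}$$

It follows that $B(\theta_c)\asymp B(\theta_1)\asymp m$. Since $B(\theta_1)>1$, we have $m\ge c$.

Let $A_j=|B(\theta_{j+1})-B(\theta_j)|$. Because $Q$ increases, Sturm's comparison gives

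$$|u(\theta_j+t)|<|u(\theta_j-t)|,\qquad0<t\le\theta_{j+1}-\theta_j .$$

So the heights of the lobes of $u$ decrease, and so do the $A_j$. The comparison stays strict for every limiting equation. By compactness, $A_0-A_1\ge cm$ if $\nu\ge2$, and $A_1-A_2\ge cm$ if $\nu\ge3$.

If $\nu\ge2$, the lowest local minimum of $B$ after $\theta_1$ is $B(\theta_2)=A_0-A_1$, which lies in $[cm,1)$. Hence $m\le C$. If $\nu\ge3$, then $B(\theta_3)>1$, and so $-H(\theta_1)>A_1-A_2\ge cm$.

If $\nu\le2$, then $h\asymp\cos\theta_c\asymp N^{-1/2}$. The probability density proportional to $\sin^{n+2}\theta$ is then $\asymp1/h$ on $[\theta_c,\pi/2]$, and by (6) the nonnegative function $B$ has mean one under it. This gives $m\le C$. It also shows that the maximum $B(\theta_1)$ exceeds one by at least $cm$. We have proved (a), (b) and (e).

For (c), put $\mathcal E=Q^{-1/2}(u'^2+Qu^2)$ and $\zeta=Q'/(2Q^{3/2})$. Then

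$$|\mathcal E'|\le\frac{Q'}{2Q}\mathcal E,\qquad(\mathcal E+\zeta uu')'=\zeta'uu',\qquad|uu'|\le\frac{\mathcal E}2 .$$

By concavity, $\zeta$ decreases and $\zeta\le C/s$ for $s\ge1$. Apply Gronwall's inequality to the first relation until $\zeta\le1$, and to the second afterwards. Thus $\mathcal E$ stays comparable to its value at $s=1$, which is $\asymp h^{-3}\sin^2\theta_c$. This is (c).

For (d), the case $s\le-1$ follows from (7), and bounded $s$ from (a). On $[\theta_j,\theta_{j+1}]$ with $j\ge1$, Property 3 gives $|H|\le A_j$. This interval has length at most $\pi Q(\theta_j)^{-1/2}$, so $A_j\le Ca(\theta_j)$ by (c). Finally, $\sin\theta-\sin\theta_c\ge\frac12hs\cos\theta_c$ implies $p\ge s\sin\theta_c/(4\sin\theta)$. Hence $a\le(4/s)^{3/4}$. ∎

## IV. Tuning an arbitrary family of filters

In this section the orthonormal basis is arbitrary. A vector $b\in[0,1]^L$ represents the filter $\hat\xi_k=(1-b_k)z_k$, whose risk is

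$$r(b,f)=\sum_k\left[b_k^2\xi_k^2+\sigma^2(1-b_k)^2\right].$$

We compare filters by the distance

$$\rho(b,\tilde b)^2=\sum_k\Big(\sqrt{b_k}-\sqrt{\tilde b_k}\Big)^2,$$

which does not involve $f$. Let $\mathcal B$ be a finite family satisfying the following condition for some $K,D\ge1$.

**Covering condition**: For $0<\varepsilon\le1\le r$, every subset of $\mathcal B$ of $\rho$-diameter at most $r$ contains an $\varepsilon$-net with at most $K(r/\varepsilon)^D$ points.

Put $\Gamma=\log K+D\log(2D)$. In the proofs we scale to $\sigma=1$ and write

$$V(b)=\sum_k(b_k^2z_k^2-2b_k),\qquad\text{so that}\quad r(b,f)=L+\mathbb EV(b).$$

The data enter $V$ only through terms linear in $b_k^2$. So a random filter with the same mean squares is as good as $b$, up to a term independent of the data. Lemma 2 builds such random filters from small dictionaries.

Fix $\alpha\in\mathcal B$ and divide the coordinates into bands $I_i=\{k:4^{-i-1}<\alpha_k\le4^{-i}\}$, $i\ge0$. Put $\beta=512$, $\beta_i=4^{-i}\beta$ and

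$$F_i(d)=\sum_{k\in I_i}\left[d_k^2z_k^2-2d_k+(\sqrt{d_k}-\sqrt{\alpha_k})^2\right].$$

**Lemma 2**: There are finitely supported probability distributions $\pi_i$ on $[0,8\cdot4^{-i}]^{I_i}$, not depending on $z$, such that for all $z$ and all $b\in\mathcal B$ with $\rho(b,\alpha)\le2$,

$$U_\alpha:=-\sum_i\beta_i\log\sum_d\pi_i(d)e^{-F_i(d)/\beta_i}\le V(b)+C\Gamma .$$

**Proof**

Replace each such $b$ by $\min(b,4\alpha)$. This does not increase distances. If $b_k>4\alpha_k$, then $b_k\le4(\sqrt{b_k}-\sqrt{\alpha_k})^2$, so $V$ increases by at most $32$.

For each $l$, choose a $4^{-l}$-net of the resulting set with at most $K4^{(l+1)D}$ points. Let $b^l$ be a net point nearest to $b$.

Fix a band $I_i$, put $l=i+6$, and let $J=\{k\in I_i:b_k^l\ge\alpha_k/4\}$. For $j\ge1$, set $d_k^j=0$ on $I_i\setminus J$. On $J$, set

$$d_k^j=b_k^l\sqrt{1+\eta_{jk}},\qquad\eta_{jk}=2^j\,\frac{(b_k^{l+j})^2-(b_k^{l+j-1})^2}{(b_k^l)^2}.$$

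On $J$ we have $4^{-l}\le2^{-10}\sqrt{b_k^l}$. The mean value theorem therefore gives

$$\sqrt{b_k^l}\,|\eta_{jk}|\le5\cdot2^j\left|\sqrt{b_k^{l+j}}-\sqrt{b_k^{l+j-1}}\right|.$$

Since $\rho(b^{l+j},b^{l+j-1})\le5\cdot4^{-l-j}$, it follows that

$$|\eta_{jk}|\le\tfrac12,\qquad\sum_{k\in J}b_k^l\eta_{jk}^2\le C16^{-i}.\tag{8}$$

In particular $d^j$ is well defined and lies in the stated range.

For $k\in J$, telescoping gives $\sum_j2^{-j}(d_k^j)^2=b_k^2$. The inequalities $1+\eta/2-\eta^2\le\sqrt{1+\eta}\le1+\eta/2$ then give

$$b_k-\sum_j2^{-j}d_k^j\le\sum_j2^{-j}b_k^l\eta_{jk}^2 .$$

Also $\big(\sqrt{d_k^j}-\sqrt{b_k^l}\big)^2\le b_k^l\eta_{jk}^2$. For $k\in I_i\setminus J$, we have $b_k\le4\alpha_k\le16\big(\sqrt{b_k^l}-\sqrt{\alpha_k}\big)^2$. Combining these bounds with (8) and $\rho(b^l,b)\le4^{-l}$,

$$\sum_j2^{-j}F_i(d^j)\le\sum_{k\in I_i}\left[b_k^2z_k^2-2b_k+C(\sqrt{b_k}-\sqrt{\alpha_k})^2\right]+C16^{-i}.\tag{9}$$

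The vector $d^j$ is determined by three net points. Define $\pi_i$ by spreading mass $2^{-j}$ uniformly over its possible values, for each $j$. The support is finite because $\mathcal B$ is finite, and

$$\log(1/\pi_i(d^j))\le C\left(\log K+D(i+j)\right).$$

For every $j$, the $i$th term of $U_\alpha$ is at most $F_i(d^j)+\beta_i\log(1/\pi_i(d^j))$. Average with weights $2^{-j}$, apply (9), and sum over $i$. ∎

**The estimator**

Choose a maximal set of centers $\alpha\in\mathcal B$ with mutual distances greater than 2, and put $\tau_\alpha=0$ for them. We also allow an arbitrary finite set $\mathcal B'\subset[0,1]^L$ of extra centers. For these put $\tau_\alpha=\beta\log|\mathcal B'|$ and $U_\alpha=V(\alpha)+\tau_\alpha$.

Given $z$, define a distribution $P$ on pairs $(\alpha,d)$:

1. Draw $\alpha$ with probability proportional to $e^{-U_\alpha/\beta}$.
2. If $\alpha$ is an extra center, put $d=\alpha$. Otherwise draw the bands of $d$ independently, with probabilities proportional to $\pi_i(d)e^{-F_i(d)/\beta_i}$, and put $d_k=0$ where $\alpha_k=0$.

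Let $\langle\cdot\rangle$ denote the average over two independent draws $(\alpha,d)$ and $(\tilde\alpha,\tilde d)$. This is a finite sum. The estimator is

$$\hat\xi_k=(1-\hat b_k)z_k,\qquad\hat b_k=\left\langle\frac{d_k+\tilde d_k}4+\frac12\sqrt{\frac{d_k^2+\tilde d_k^2}2}\right\rangle.\tag{10}$$

**Theorem 1**: Under the covering condition, the estimator (10) satisfies, for every signal $f$,

$$R(\hat f,f)\le\min_{b\in\mathcal B}r(b,f)+C\sigma^2\left(\log K+D\log(2D)\right).$$

For $b\in\mathcal B'$ it also satisfies $R(\hat f,f)\le r(b,f)+C\sigma^2(\Gamma+\log|\mathcal B'|)$.

**Proof**

The function $\hat b$ is smooth and bounded, with derivatives of at most linear growth. Stein's identity [20] gives $R(\hat f,f)=L+\mathbb ET$, where

$$T=\sum_k\left[\hat b_k^2z_k^2-2\hat b_k-2z_k\partial_k\hat b_k\right].$$

Let $v_k$ be the variance of $d_k$ under $P$. We bound the three terms in turn. By Jensen's inequality,

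$$\hat b_k^2\le\tfrac12\langle d_k\rangle^2+\tfrac12\langle d_k^2\rangle=\langle d_k^2\rangle-\tfrac12v_k.\tag{11}$$

For $s,t\ge0$ we have $\sqrt{(s^2+t^2)/2}-(s+t)/2\ge\frac15(\sqrt s-\sqrt t)^2$. Hence

$$2\hat b_k\ge2\langle d_k\rangle+\tfrac15\Big\langle\big(\sqrt{d_k}-\sqrt{\tilde d_k}\big)^2\Big\rangle.\tag{12}$$

Next, let $I_i$ be the band of $\alpha$ containing $k$. Then

$$\partial_k\log P=-\frac{2z_k}\beta\left(\langle d_k^2\mid\alpha\rangle-\langle d_k^2\rangle\right)-\frac{2z_k}{\beta_i}\left(d_k^2-\langle d_k^2\mid\alpha\rangle\right),$$

where the second term is absent if $\alpha$ determines $d_k$. We have $d_k\le8$ always, and $d_k\le8\cdot4^{-i}$ in band $i$. So each term has $L^2(P)$ norm at most $32|z_k|\sqrt{v_k}/\beta$.

The function averaged in (10) is symmetric and 1-Lipschitz in each argument. Thus $\partial_k\hat b_k$ is twice the covariance of $\partial_k\log P$ with a 1-Lipschitz function of $d_k$. By the Cauchy-Schwarz inequality,

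$$|2z_k\partial_k\hat b_k|\le256\,z_k^2v_k/\beta=\tfrac12z_k^2v_k.\tag{13}$$

The variance terms in (11) and (13) cancel, leaving

$$T\le\langle V(d)\rangle-\tfrac15\langle\rho(d,\tilde d)^2\rangle .$$

Relative entropy with respect to each $\pi_i$ is nonnegative, so $\langle V(d)+\rho(d,\alpha)^2\mid\alpha\rangle+\tau_\alpha\le U_\alpha$. The triangle inequality gives

$$\langle\rho(\alpha,\tilde\alpha)^2\rangle\le3\langle\rho(d,\tilde d)^2\rangle+6\langle\rho(d,\alpha)^2\rangle .$$

Consequently

$$T\le\langle U_\alpha\rangle-\langle g(\alpha,\tilde\alpha)\rangle,\qquad g(\alpha,\tilde\alpha)=\tau_\alpha+\tfrac1{15}\rho(\alpha,\tilde\alpha)^2 .$$

Let $\mathcal H$ be the entropy of the distribution of $\alpha$. Its exponential form gives $\langle U_\alpha\rangle\le\min_\alpha U_\alpha+\beta\mathcal H$. For each fixed $\tilde\alpha$, Gibbs' inequality gives

$$\beta\mathcal H\le\langle g(\alpha,\tilde\alpha)\mid\tilde\alpha\rangle+\beta\log\sum_\alpha e^{-g(\alpha,\tilde\alpha)/\beta}.$$

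At most $K(2r)^D$ ordinary centers lie within distance $r\ge1$ of any point, and the extra centers contribute at most one to the last sum. That sum is therefore at most

$$1+\sum_{r=1}^\infty K(2r)^De^{-(r-1)^2/(15\beta)}\le e^{C\Gamma}.$$

Thus $T\le\min_\alpha U_\alpha+C\Gamma$ for every $z$. Each $b\in\mathcal B$ is within distance 2 of a center. Apply Lemma 2, or the definition of $U_b$ if $b\in\mathcal B'$, and take expectations. ∎

Along an ordered family $\rho^2$ is superadditive, so a union of $q$ ordered families satisfies the covering condition with $K=2q$ and $D=2$. For commuting smoothers, Theorem 1 therefore contains the expected-regret bounds $C\sigma^2$ and $C\sigma^2(1+\log q)$ of [9].

## V. SG filters with arbitrary order and window length

To each SG filter we attach the clipped filter

$$b_k=1-\max\{H(\vartheta_k),0\}.$$

It lies in $[0,1]^L$ by Lemma 1(a). We first find the largest gain that can be guaranteed against one given filter.

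**Lemma 3**: The clipped filter satisfies $r(b,f)\le R_{n,N}(f)-\sigma^2G_{n,N}$ for all $f$. No estimator satisfies this for all $f$ with a larger number in place of $G_{n,N}$. Moreover,

$$cLh-C\le G_{n,N}\le CLh .$$

**Proof**

The first claim follows from (1). For the second, take independent priors $\xi_k\sim\mathcal N(0,\sigma^2(1/b_k-1))$, using a variance that tends to infinity where $b_k=0$. Then $\xi_k=0$ wherever $H(\vartheta_k)\le0$, so the prior mean of $R_{n,N}(f)-\sigma^2G_{n,N}$ is $\sigma^2\sum_k(1-b_k)$. The Bayes risk tends to the same number.

By Lemma 1(a,b), $H\le-c$ on an interval of length $ch$. This gives the lower bound on $G_{n,N}$. The upper bound follows from Lemma 1(d). ∎

The next two lemmas verify the covering condition. In both, the filters satisfy $n\le0.9N$. Then $\sin\theta_c\le0.95$, $\theta_c\asymp\lambda/N$ and $h\asymp\lambda^{1/3}/N$. A tilde marks the quantities of a second filter.

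**Lemma 4**: If $n=\tilde n$, then $\rho(b,\tilde b)^2\le CL|\theta_c-\tilde\theta_c|$.

**Proof**Let $N<\tilde N$. Each term of (2) is at most $C/N$. Replacing $N$ by $N+2$ multiplies the $j$th term by

$$1-\frac{2N+2}{(N+j+2)(N-j+1)} .$$

So this step reduces $W(0)$ by at most $C\lambda/N^2$, while it reduces $\theta_c$ by $\asymp\lambda/N^2$. Property 1 and Parseval's identity give

$$\sum_k\big(H(\vartheta_k)-\tilde H(\vartheta_k)\big)^2\le2L\,(W_N(0)-W_{\tilde N}(0))\le CL(\theta_c-\tilde\theta_c).$$

This bounds the contribution to $\rho^2$ from $\vartheta_k\ge\tilde\theta_c$, where $\tilde b_k\ge c$.

For $\vartheta_k<\tilde\theta_c$, use $\big(\sqrt{b_k}-\sqrt{\tilde b_k}\big)^2\le|B(\vartheta_k)-\tilde B(\vartheta_k)|$. These frequencies lie below the cutoff of every intermediate window. For each such window $B'$ is positive and increasing there, so its sum over these grid points is at most $C(L+1/h)\le CL$. By Property 4, a step from $N$ to $N+2$ contributes at most $CL\lambda/N^2$. Summing over the steps completes the proof. ∎

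**Lemma 5**: Put $\delta=|\theta_c-\tilde\theta_c|$ if $n=\tilde n$, and $\delta=|n-\tilde n|^{1/3}/L$ otherwise. Then

$$4\rho(b,\tilde b)^2\ge\|b-\tilde b\|^2\ge cL\delta-C .$$

**Proof**

The first inequality is immediate. If the second fails, there is a sequence of pairs with

$$L\delta\to\infty,\qquad\|b-\tilde b\|^2=o(L\delta).\tag{14}$$

We may assume $\tilde h\le h$, and we pass to subsequences freely. We will find a band in which the two sets of side lobes are out of phase.

*Step 1: the transition bands agree.* For different orders, $\delta\le Ch$ because $N,\tilde N\le L$. For equal orders, suppose $\delta/h\to\infty$. Then Lemma 1(d) gives $|b_k-\tilde b_k|\to1$ on the middle third between the cutoffs, contrary to (14). So in both cases $\delta=O(h)$. Hence $Lh\to\infty$ and $\|b-\tilde b\|^2=o(Lh)$.

Use the variable $s$ of the first filter. By Lemma 1, there is an interval $I$ on which the limit of $H$ lies in $(0,1)$ and has nonzero derivative. If $\tilde h/h\to0$ or $|\theta_c-\tilde\theta_c|/h\to\infty$, then $\tilde H$ tends to 0 or 1 on a subinterval of $I$, which is impossible. So $\tilde H$ also converges with all derivatives on $I$, and its limit is that of $H$.

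Equation (4) now gives $h^2(\tilde Q-Q)\to0$ on $I$. We have the identity

$$\tilde Q-Q=(\tilde\lambda^2/\lambda^2-1)\,Q+\tilde Q(\theta_c),\tag{15}$$

and the limit of $h^2Q$ is nonconstant. Therefore

$$\tilde\lambda/\lambda\to1,\qquad h^2\tilde Q(\theta_c)\to0,\qquad\tilde N/N\to1.\tag{16}$$

Since the filters are distinct, $N\to\infty$ and $h\to0$. If the orders differ, then $n\to\infty$ as well.

*Step 2: choice of the band.* For $0<y\le0.1$,

$$Q(\theta_c+y)\asymp\frac{N^2y}{\theta_c+y},\qquad e(y):=y\,a(\theta_c+y)^2\asymp\frac{\theta_c}{N\sqrt{y(\theta_c+y)}}.\tag{17}$$

Hence there is an absolute constant $t_0>2$ such that $a(\theta_c+t_0y)\le\frac13a(\theta_c+2y)$ for all $y\le y_0:=0.1/t_0$. Define

$$Z=[\theta_c+y,\theta_c+2y],\qquad\Lambda(y)=y\sqrt{Q(\theta_c+y)},\qquad v(y)=\frac{y\max_Z|Q-\tilde Q|}{\sqrt{Q(\theta_c+y)}} .$$

The quantities $e$, $\Lambda$ and $v$ measure the side-lobe energy, the number of lobes and the phase drift in $Z$. By (15) and (16), $v(y)\to0$ when $h\le y=O(h)$.

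If the orders agree, then $\delta\asymp|N-\tilde N|\theta_c/N$ and $v(y)\asymp|N-\tilde N|\sqrt{y(\theta_c+y)}$. Thus $v(y_0)\ge c$ and $e(y)v(y)\asymp\delta$.

If the orders differ, restrict $y$ to $y\le y_1:=y_0\theta_c/2$, noting that $y_1/h\to\infty$. In this range $\Lambda\asymp(y/h)^{3/2}$ and $e\asymp h\Lambda^{-1/3}$, while $\Lambda(y_1)\asymp\lambda$. Across $Z$ the function $Q$ varies by a fixed fraction of its size, so (15) gives $v\ge c|n-\tilde n|\Lambda/\lambda$. Thus $v(y_1)\ge c$ and

$$e(y)v(y)^{1/3}\ge c|n-\tilde n|^{1/3}/N\ge c\delta .$$

In either case, continuity gives $y\ge h$ for which $v(y)$ equals a fixed positive constant and $e(y)\ge c\delta$. For this choice $y/h\to\infty$, so $\Lambda\to\infty$. Also $e\sqrt Q\le C$ on $Z$ by (17), so $L/\sqrt Q\to\infty$. The number of grid points in each lobe therefore tends to infinity.

*Step 3: comparison of the lobes.* Put $t=(\theta-\theta_c)/y\in[1,t_0]$. After division by their values at $t=1$, both $Q$ and $\sin\theta$ converge smoothly to positive functions of $t$. The difference $Q-\tilde Q$ is affine in $\sin^{-2}\theta$. So on $[1,t_0]$ it and its first two $t$-derivatives are $O(\max_Z|Q-\tilde Q|)=O(Q/\Lambda)$.

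The Liouville-Green approximation [19, Ch. 6] therefore applies to both equations (4). It gives $u$ and $u'$ as a common constant times $Q^{-1/4}(\sin\Phi+o(1))$ and $Q^{1/4}(\cos\Phi+o(1))$, where $\Phi'=\sqrt Q$. Integrating $H'=u''/(Q\sin\theta)$ by parts twice, we obtain

$$H=\kappa+Aa\cos\Phi+o(a),\qquad\tilde H=\tilde\kappa+\tilde Aa\cos\tilde\Phi+o(a).$$

Here $\kappa,\tilde\kappa,A,\tilde A$ do not depend on $t$, and $A\asymp\tilde A\asymp1$ by Lemma 1(c) and (16).

By Property 3, both responses change sign in every lobe, including those near $t=t_0$. The choice of $t_0$ then gives $|\kappa|\le Aa/2$ and $|\tilde\kappa|\le\tilde Aa/2$ on $Z$, eventually. So clipping leaves the peaks intact.

On $[1,2]$, the $t$-derivative of $\Phi-\tilde\Phi$ is $y(Q-\tilde Q)/(\sqrt Q+\sqrt{\tilde Q})$. It is equicontinuous, with supremum norm $\asymp v(y)$. After subtracting multiples of $2\pi$, the phase difference thus converges to a nonconstant function. On some fixed subinterval it stays away from $2\pi\mathbb Z$.

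On that subinterval the clipped responses, divided by $a$, are asymptotically two clipped sinusoids with peaks at different places. Their parameters lie in a compact set. Hence they differ by at least some $c'>0$ on an interval occupying a fixed fraction of each period. Since the grid resolves the periods,

$$\liminf\frac{\|b-\tilde b\|^2}{Le(y)}>0 .$$

As $e(y)\ge c\delta$, this contradicts (14). ∎

**Theorem 2**: For every $L$ and $\sigma$ there is one estimator $\hat f$ such that, for every $f\in\mathbb R^L$, every even $n$ and every odd $N$ with $n+3\le N\le L$,

$$R(\hat f,f)\le R_{n,N}(f)-\sigma^2G_{n,N}+C\sigma^2\cdot\begin{cases}1,&n\le0.9N,\\ \log(2+G_{n,N}),&n>0.9N.\end{cases}\tag{18}$$

No estimator, even one designed for a single pair $(n,N)$, gains more than $\sigma^2G_{n,N}$ uniformly in $f$. Furthermore,

$$R(\hat f,f)\le\min_{n,N}R_{n,N}(f)+C\sigma^2,\tag{19}$$

where the minimum may include the identity filter, and

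$$R(\hat f,f)\le R_{n,N}(f)-c\sigma^2\frac{L(n+1)^{1/3}}N\qquad\text{whenever }N\le c(n+1)^{1/3}L.\tag{20}$$

**Proof**

Let $\mathcal B$ consist of the identity and the clipped filters with $n\le0.9N$. Consider a subset of diameter at most $r$, where $r\ge1$. By Lemma 5 it contains at most $Cr^6$ orders, and for each order the cutoffs lie in an interval of length $Cr^2/L$. By Lemma 4, pieces of length $c\varepsilon^2/L$ have $\rho$-diameter at most $\varepsilon$. The subset therefore has an $\varepsilon$-net with at most $Cr^8/\varepsilon^2$ points. So the covering condition holds with $D=8$ and an absolute $K$.

Let $\mathcal B'$ consist of the remaining clipped filters. There are at most $L^2$ of them. They satisfy $Lh\ge cL^{1/3}$, so Lemma 3 gives $\log L\le C\log(2+G_{n,N})$.

Theorem 1 and Lemma 3 now give (18) and the optimality claim. The function $C\log(2+G)-G$ is bounded above, which gives (19). Finally, (20) follows from $G_{n,N}\ge cL(n+1)^{1/3}/N-C$. ∎

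Some restriction on $N$ is needed in (20). With periodic extension and odd $L$, the filter with $n=0$ and $N=L$ is the sample mean. It has $G_{n,N}=0$, so no uniform gain over it is possible.

**Effect of the ends**

Many implementations use a one-sided polynomial fit near the ends, and the resulting matrices need not commute. A weaker statement holds for any such rule.

**Proposition 1**: For each $(n,N)$, let $S_{n,N}$ be any matrix that applies the SG filter in rows $M+1,\dots,L-M$. There is one estimator such that, for all $f,n,N$,

$$R(\hat f,f)\le R(S_{n,N}x,f)-\sigma^2\left[c(L-N)h-C\log L\right].$$

In particular, it beats every such filter with $N\le cL/\log L$.

**Proof**

Write $S=S_{n,N}$, and let $t_j$ be the singular values of $I-S$. Following [13], replace $S$ by the positive part of $I-[(I-S)^T(I-S)]^{1/2}$. The bias does not increase. Since $\|S\|_F^2\ge\sum_j(1-t_j)^2$, the variance falls by at least $\sigma^2\sum_j(t_j-1)_+^2$.

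Divide the interior rows into blocks of length $\lceil C/h\rceil$. On each block take the unit vector $g$ proportional to the complex exponential of frequency $2\theta_1$. Then $g^*Sg$ is a Fejér mean of $H$ at $\theta_1$. By Lemma 1(a,b,d), it is at most $-c$ when $C$ is large.

These vectors are orthonormal, so the numbers $g^*(I-S)g\ge1+c$ are weakly majorized by the $t_j$. Hence $\sum_j(t_j-1)_+^2\ge c(L-N)h-C$.

By [12, Theorem 2.1], any $J\ge2$ linear estimators of operator norm at most one can be aggregated with excess risk at most $C\sigma^2\log J$. Apply this to the modified matrices. ∎

## VI. Conclusion

The MSE at the optimum window length and order can be matched from the noisy record alone, up to $C\sigma^2/L$, with no assumption on the signal. It is strictly improved whenever the optimum filter does some smoothing and its window is a sufficiently small fraction of the record. The largest uniform gain over a filter is given by the energy of its negative side lobes. One estimator attains it, up to an absolute constant, for all filters with $n\le0.9N$ at once.

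The results assume Gaussian noise of known power. The constants have not been optimized and are large, so we make no claim about performance on short records. Whether the logarithm in Proposition 1 can be removed for polynomial end fits remains open.
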